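# The Number of Auxiliary Trajectories Needed to Certify Consensus over Switching Digraph Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies switching laws that schedule the communication of $n$ UAVs by simulating an auxiliary consensus system. We ask how many simulated trajectories must reach agreement before the schedule is guaranteed to give consensus from every initial state. A three-vehicle example shows that a published one-trajectory law can disconnect the fleet permanently, whatever the auxiliary initial state. For schedules with a dwell time and rational switching instants, and for almost every choice of auxiliary initial states, we characterize the required number by a Lie-algebraic rank condition. When one edge is active at a time, the number is an explicit parameter of the union digraph, and this parameter bounds it for every other family with the same union. In particular, one trajectory suffices over two-way links, whereas $n-1$ are needed when the same links are activated one directed edge at a time. For a sufficiently damped fleet with integrable disturbances, the certificate yields asymptotic time coordination if the union is acyclic or every active edge lies on an active cycle.

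## I. INTRODUCTION

In time-coordinated path following, UAVs keep to a common schedule by running a consensus protocol on their virtual times. Convergence is known for networks that are connected in an integral sense, with bidirectional [2] or directed [3] links. Kang, Yoon, Cichella, Hovakimyan, and Voulgaris [1] treat the topology as a control input. They simulate one trajectory of an auxiliary consensus system, stabilize it with a state-feedback switching law from [4], and apply the resulting signal to the fleet.

The fleet does not start from the simulated state. The design therefore relies on an inference: a signal that brings the simulated trajectory to agreement does the same for all others. This paper determines when that inference is valid, and how many trajectories it takes when one is not enough.

The closest earlier result that we know is due to Scaramuzza and Ticozzi [5], who compute such laws offline for open quantum systems. They note that a wrong initial estimate can defeat the law, and they prove robustness for full-rank estimates when the target is a pure state or a subspace. The gap between state-dependent and state-independent switching is studied in [4], [6], [7]. For consensus systems, if each initial state has a convergent signal, then some signal serves all of them [8]. These works concern the existence of good signals, and do not decide whether a signal already produced is good. For one fixed signal, the initial states that reach consensus form a subspace, which is described in [9]. That subspace cannot simply be avoided by a random choice here, because the signal depends on the chosen state.

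The contributions are the following.

1. We give three digraphs on which the law of [1] splits the network for every auxiliary initial state. Hence Theorem 1 of [1] does not hold as stated.
2. For signals with a dwell time and rational switching instants, we prove a dichotomy for every jointly connected family. The $k$-tuples of auxiliary initial states that can give a false certificate either contain an open set or have measure zero, and a rank condition decides which.
3. We evaluate the threshold value of $k$ for single-edge, acyclic, and balanced families. We reduce it to finitely many rank tests when every active edge lies on an active cycle.

Section II collects background, and Section III recalls the design of [1]. Section IV states the certification problem, which Section V solves. Section VI gives examples, and Section VII concludes.

## II. PRELIMINARIES

### A. Graph Theory

Digraphs have node set $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and no loops. An edge $(i,j)$ lets $i$ receive from $j$, and is said to *enter* $i$. Its Laplacian is $L_{ij}=e_i(e_i-e_j)^\top$, and the Laplacian of a digraph is the sum over its edges.

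A nonempty node set is *closed* if no edge enters it from outside. Let $U(v)$ be the set of nodes from which $v$ is reachable, including $v$. This set is closed. The set of *roots* $R=\bigcap_vU(v)$ is nonempty exactly when there is a directed spanning tree, and it is then a closed strong component.

A digraph is *balanced* if in-degree equals out-degree at each node. It is *reciprocal* if each edge lies on a directed cycle. Bidirectional graphs are balanced, and balanced digraphs are reciprocal.

Put $d=n-1$, and fix $Q\in\mathbb R^{d\times n}$ with $Q1_n=0$ and $QQ^\top=\mathbb I_d$. For a Laplacian $L$, let $\bar L=QLQ^\top$. Then $Qe^{-tL}=e^{-t\bar L}Q$, and $e^{-tL}$ is stochastic for $t\ge0$.

### B. Matrix Groups

Let $\mathfrak g$ be the Lie algebra generated by finitely many real matrices $A_i$. The matrices $e^{tA_i}$, $t\in\mathbb R$, generate a connected real-analytic Lie group $G$ with Lie algebra $\mathfrak g$, and $h\mathfrak gh^{-1}=\mathfrak g$ for $h\in G$. Open subsets of $G$ refer to its manifold topology, while closures are taken in the space of matrices. We use two standard facts.

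* **(F1)** For some indices $i_1,\dots,i_\ell$, the map $\tau\mapsto e^{\tau_\ell A_{i_\ell}}\cdots e^{\tau_1A_{i_1}}$ from $\mathbb R^\ell$ to $G$ is a submersion at some point (the orbit theorem, see [10]).
* **(F2)** If the differential of a polynomial map between real vector spaces is nowhere surjective, then a nonzero polynomial vanishes on its image (the Jacobian criterion for algebraic dependence).

## III. TIME-COORDINATION FRAMEWORK

### A. Coordination Controller

The available topologies are $\mathcal D_1,\dots,\mathcal D_m$, with Laplacians $L_1,\dots,L_m$. Under a switching signal $\sigma$, the vector $\gamma$ of virtual times obeys

$$\ddot\gamma=-b(\dot\gamma-\dot\gamma_d1_n)-aL_{\sigma(t)}\gamma-\bar\alpha. \tag{1}$$

Here $a,b>0$ are gains, $\dot\gamma_d$ is the desired mission rate, and $\bar\alpha_i$ is a scaled along-track component of the path-following error $e_{PF,i}$. The coordination error is $\xi_{TC}=(Q\gamma,\ \dot\gamma-\dot\gamma_d1_n)$.

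### B. Switching Law

Let $c=a/b$ and $A_i=-c\bar L_i$. The auxiliary system is

$$\dot\phi=A_{\sigma(t)}\phi,\qquad \phi(0)=\phi_0\neq0. \tag{2}$$

If the union of the $\mathcal D_i$ has a spanning tree, there is a unique $P>0$ for which the matrices $H_i=-\bar L_i^\top P-P\bar L_i$ sum to $-m\mathbb I_d$. Thresholds $\mu_i$ are chosen with $\theta_i=\mu_i\lambda_{max}(P)\in(0,1)$. The law of [1] selects the smallest index $i$ minimizing $\phi^\top H_i\phi$, and keeps it until

$$\phi^\top H_i\phi>-\theta_i\|\phi\|^2. \tag{3}$$

It then selects again. This law has a positive dwell time and makes the simulated trajectory decay exponentially. For suitable gains and small errors, Theorem 1 of [1] asserts that

$$\|\xi_{TC}(t)\|\le\kappa_1\|\xi_{TC}(0)\|e^{-\lambda_{TC}t}+\kappa_2\sup_{t\ge0}\big(\|e_{PF}\|+|\ddot\gamma_d|\big), \tag{4}$$

with constants independent of the mission length. Its proof passes from the decay of the simulated trajectory to the stability of (2) under the same signal.

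## IV. PROBLEM FORMULATION: CERTIFICATION

Fix $\eta>0$. A *word* is a finite sequence $(i_1,\tau_1),\dots,(i_N,\tau_N)$ of indices and durations $\tau_l>\eta$. Its *matrix* is $e^{\tau_NA_{i_N}}\cdots e^{\tau_1A_{i_1}}$, and its *stochastic matrix* is the same product with $-cL_i$ in place of $A_i$. A *signal* is an infinite sequence of this kind, in which consecutive indices may coincide.

We write $\Phi(t,s)$ for the transition matrix of (2), and $\Phi(t)=\Phi(t,0)$. These matrices are bounded uniformly over all signals and all $t\ge s$. Consensus from every initial state means $\Phi(t)\to0$.

**Assumption 1.** The union $\mathcal D=\bigcup_i\mathcal D_i$ has a directed spanning tree.

**Assumption 2.** The law produces signals whose durations are rational. Such signals are called *admissible*.

Nothing else is assumed about the law. The law of Section III satisfies Assumption 2, for small $\eta$, if each switch is postponed slightly to a rational instant. This preserves the decay of $\phi$, since $\phi^\top H_i\phi/\|\phi\|^2$ has a bounded derivative.

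We collect $k$ auxiliary initial states as the columns of a *seed* $X\in\mathbb R^{d\times k}$. The seed is *deceivable* if some admissible signal gives

$$\Phi(t)X\to0\qquad\text{but}\qquad\Phi(t)\not\to0.$$

*Problem (Certification Problem):* Find the least $k\ge1$ for which the deceivable seeds have Lebesgue measure zero.

Denote this number by $k^*$. A seed of rank $d$ is never deceivable, so $k^*\le n-1$.

## V. MAIN RESULTS

### A. Failure of a Single Trajectory

A signal *splits* the network if two fixed disjoint sets are closed in $\mathcal D_{\sigma(t)}$ for all large $t$. The first result concerns the law of Section III exactly as stated there.

**Theorem 1.** *Let $n=3$, and let $\mathcal D_1,\mathcal D_2,\mathcal D_3$ have the edge sets $\{(1,2)\}$, $\{(2,1)\}$, and $\{(3,1),(3,2)\}$. The allowed thresholds are $\mu_i\in(0,4/3)$. If $\mu_1,\mu_2>1>\mu_3$, then the law splits the network for all $a,b>0$ and all $\phi_0\ne0$, and no estimate (4) holds. If $\mathcal D_1$ and $\mathcal D_2$ are each listed three times, so that $m=7$, the same is true for all allowed thresholds.*

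*Proof.* Write $\phi=Qx$, and put $s=(x_1-x_2)/2$ and $u=x_3-(x_1+x_2)/2$. Then $\|\phi\|^2=2s^2+\frac23u^2$. In modes 1, 2, 3, the vector $(\dot s,\dot u)/c$ equals $(-s,s)$, $(-s,-s)$, $(0,-2u)$, respectively. For $s\neq0$, put $z=u/s$ and $q_i=\phi^\top H_i\phi/s^2$. Solving for $P$ gives

$$\begin{array}{llll}
m=3:&\phi^\top P\phi=\frac34\|\phi\|^2,&q_{1,2}=-3\pm z,&q_3=-2z^2,\\[2pt]
m=7:&\phi^\top P\phi=\frac76(s^2+u^2),&q_{1,2}=\frac73(-1\pm z),&q_3=-\frac{14}3z^2.
\end{array}$$

If $s(0)=0$, mode 3 is selected and $\phi$ keeps its direction. The mode never ends, so $\{1\}$ and $\{2\}$ remain closed.

Otherwise $s$ never vanishes, and $\dot z/c$ equals $z+1$, $z-1$, $-2z$ in the three modes. Condition (3) reads $q_i>-\theta_i(2+\frac23z^2)$. For $m=3$ the hypothesis is $\theta_1,\theta_2>\frac34>\theta_3$. For both values of $m$:

* If $|z|<1$, then $\min(q_1,q_2)<q_3$, so mode 1 or 2 is selected.
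* Condition (3) holds for mode 1 at $z=1$ and for mode 2 at $z=-1$. These modes therefore end in $(-1,1)$ when they start there.
* If $|z|\ge1$, then $q_3<-\theta_3(2+\frac23z^2)$. Mode 3 drives $z$ toward zero, so it ends in finite time at a point of $(-1,1)$.

Thus mode 3 is used at most once, and eventually $\{1,2\}$ and $\{3\}$ remain closed.

Finally, let disjoint sets $C_1,C_2$ be closed after time $T$. Take $\dot\gamma_d=1$, $\gamma(0)=0$, and $\dot\gamma(0)=1_n$. On straight paths, along-track errors of size $O(\epsilon)$ produce $\bar\alpha=0$ before $T$ and $\bar\alpha=\epsilon1_{C_1}$ afterwards. By (1), $\gamma_i=t$ on $C_2$, while $\gamma_i=t-\epsilon(t-T)/b+O(1)$ on $C_1$. This contradicts (4) on long missions for every small $\epsilon>0$. ∎

**Remark 1.** For $m=3$ and equal thresholds in $(1,4/3)$, the network still splits on the open cone $|u|<|s|$. In all cases with $s\ne0$, the feedback steers nodes 1 and 2 to the value held by node 3, so the simulation reaches agreement without further use of the links to that node.

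### B. A Rank Criterion

For nonempty $S\subset\{1,\dots,m\}$, let $\mathcal D_S=\bigcup_{i\in S}\mathcal D_i$. Let $\mathfrak g_S$ and $G_S$ be generated by the $A_i$, $i\in S$. Let $\mathcal W_S$ consist of the matrices of words whose index set is exactly $S$, and define the set of *limit projectors*

$$\mathcal P_S=\{E\in\overline{\mathcal W_S}:\ E^2=E\ne0\}.$$

This set is compact, because a nonzero projector has norm at least one.

For a subspace $K\subset\mathbb R^d$, let $K^k$ be the space of seeds with all columns in $K$. We call $K$ *$(S,k)$-mobile* if

$$\mathfrak g_SY+K^k=\mathbb R^{d\times k}\quad\text{for some }Y\in K^k. \tag{5}$$

For a projector $E$, mobility of $\ker E$ means that $EY=0$ and $E\mathfrak g_SY=(\operatorname{im}E)^k$ for some $Y$. Mobility is an open condition among subspaces of a given dimension. It is invariant under $G_S$, and it persists when $k$ is decreased.

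We also need the following fact about invertible matrices $h_j$:

$$h_j\to M,\quad \operatorname{im}M\oplus K=\mathbb R^d\quad\Longrightarrow\quad h_j^{-1}K\to\ker M. \tag{6}$$

Indeed, if $\Pi$ is the quotient map by $K$, then $\Pi h_j$ converges to the surjective map $\Pi M$, whose kernel is $\ker M$.

The first lemma attaches a limit projector to each failing signal. It is related to the limiting polytopes of [9].

**Lemma 1.** *Suppose that $\Phi(t)\not\to0$. Let $S$ be the set of indices used infinitely often, and let $T$ be a switching instant after which no other index is used. Then $\Phi(t,T)$ has a limit point $M$, as $t\to\infty$, with $\operatorname{im}M=\operatorname{im}E$ for some $E\in\mathcal P_S$.*

*Proof.* Choose switching instants $T<s_1<s_2<\cdots$ such that each $[s_j,s_{j+1})$ uses all of $S$ and $\Phi(s_j,T)\to M$. Uniform boundedness and $\Phi(t)\not\to0$ give $M\ne0$. The matrices

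$$M_j=M\Phi(s_j,T)^{-1}=\lim_{l\to\infty}\Phi(s_l,s_j)$$

lie in $\overline{\mathcal W_S}$ and have the same image as $M$. A limit point $E$ of them satisfies $\operatorname{im}E\subset\operatorname{im}M$. Passing to the limit in $M_j\Phi(s_j,T)=M$ gives $EM=M$. Hence $E$ is a projector onto $\operatorname{im}M$. ∎

There can be uncountably many limits $M$. The next lemma confines all of their kernels to one hypersurface. It uses a splitting of the Lie algebra that is familiar from the theory of algebraic monoids [11].

**Lemma 2.** *Suppose that no $E\in\mathcal P_S$ has an $(S,k)$-mobile kernel. Then there is a nonzero polynomial $p_S$ on $\mathbb R^{d\times k}$ that vanishes on $(\ker M)^k$ whenever $M\in\overline{G_S}$ has the same image as a member of $\mathcal P_S$.*

*Proof.* If $\mathcal P_S$ is empty, take $p_S=1$. Otherwise fix $E\in\mathcal P_S$ and take $g\in G_S$ close to $E$. Let $K$ and $J$ be the spectral subspaces of $g$ for its eigenvalues near $0$ and near $1$. They are close to $\ker E$ and $\operatorname{im}E$, so

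$$\ker E\oplus J=\operatorname{im}E\oplus K=\mathbb R^d.$$

The space $\ker E$ is the graph of a linear map $Z:K\to J$. Then $g^{-N}\ker E$ is the graph of $(g|_J)^{-N}Z(g|_K)^N$, which tends to zero. Thus $g^{-N}\ker E\to K$. By openness and invariance, $K$ is not mobile.

Split $\mathfrak g_S=\mathfrak u\oplus\mathfrak p$ into the spectral subspaces of $A\mapsto gAg^{-1}$ for eigenvalues of modulus greater than one and at most one. For $A\in\mathfrak u$ we have $g^{-N}Ag^N\to0$, so $A$ is nilpotent. On the block of a matrix that maps $K$ to $J$, conjugation by $g$ has only eigenvalues of modulus greater than one. That block therefore vanishes on $\mathfrak p$, which means $\mathfrak pK\subset K$.

The map $(A,Y)\mapsto e^AY$ on $\mathfrak u\times K^k$ is polynomial. The image of its differential lies in $e^A(\mathfrak g_SY+K^k)$, a proper subspace. By (F2), a nonzero polynomial $p$ vanishes on all $e^AY$.

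The products $e^Ae^B$ with $A\in\mathfrak u$ and $B\in\mathfrak p$ cover a neighborhood of the identity in $G_S$, and $e^BK=K$. Hence $p(hY)=0$ for all $Y\in K^k$ and all $h$ near the identity. By analyticity this holds for all $h\in G_S$. By (6), $p$ vanishes on $(\ker M)^k$ for every $M\in\overline{G_S}$ whose image is complementary to $K$.

All projectors near $E$ have such an image. Cover $\mathcal P_S$ by finitely many of these neighborhoods and multiply the corresponding polynomials. ∎

**Lemma 3.** *For $E\in\mathcal P_S$ and $\epsilon>0$, there is a nonempty open set $B\subset G_S$, within distance $\epsilon$ of $E$, in which the matrices of words with rational durations are dense.*

*Proof.* Take $i_1,\dots,i_\ell\in S$ from (F1), and a word with index set $S$ whose matrix $g$ satisfies $\|g^\ell-E\|<\epsilon$. The $\ell$-fold repetition of this word contains $i_1,\dots,i_\ell$ as a subsequence. Regard its matrix as an analytic function of arbitrary real durations. Setting the other durations to zero shows that this function is a submersion somewhere, and hence on a dense open set. Let $B$ be the image of a small open box of regular points near the original durations. ∎

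**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $k\ge1$.*

*a) If some $E\in\mathcal P_S$ has an $(S,k)$-mobile kernel for some $S$, then the deceivable seeds contain a nonempty open set.*

*b) Otherwise, they lie in a countable union of zero sets of nonzero polynomials.*

*Consequently, a) occurs exactly for $k<k^*$.*

*Proof.* b) Let an admissible signal deceive $X$, and take $S,T,M$ from Lemma 1. Since $\Phi(t)X\to0$, we have $M\Phi(T)X=0$. Lemma 2 gives

$$p_S(\Phi(T)X)=0. \tag{7}$$

The matrix $\Phi(T)$ is invertible and takes only countably many values.

a) Put $J=\operatorname{im}E$, and use a Euclidean norm in which $E$ is orthogonal. For $j\ge3$, take $B_j$ from Lemma 3 with $\epsilon=2^{-j}$. For any choice of $h_l\in B_l$, $l\ge j$, expanding the product gives

$$\|h_l\cdots h_j-E\|\le\prod_{i\ge j}(1+2^{-i})-1\le2^{2-j}. \tag{8}$$

Since $(h_{l+1}-\mathbb I_d)h_l=O(2^{-l})$, these products converge. Their limit $M$ satisfies $EM=M$. Let $\Omega_j$ be the set of seeds $X$ for which some such choice gives

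$$MX=0,\qquad M\mathfrak g_SX=J^k. \tag{9}$$

First, $\Omega_j$ is nonempty for large $j$. Take $Y$ with $EY=0$ and $E\mathfrak g_SY=J^k$. By (8), the seed $X=Y-(M|_J)^{-1}MY$ is close to $Y$. It satisfies $MX=0$, and the second condition in (9) holds by continuity.

Second, $\Omega_j$ is open. If (9) holds, the map $g\mapsto MgX$ from $G_S$ to $J^k$ is a submersion at the identity. For $X'$ near $X$, the implicit function theorem gives $g$ near the identity with $MgX'=0$. Replacing $h_j$ by $h_jg\in B_j$ yields (9) for $X'$.

Third, if (9) holds, then $h_jX\in\Omega_{j+1}$, because $h_j\mathfrak g_S=\mathfrak g_Sh_j$. Since $\Omega_{j+1}$ is open, some word with rational durations has a matrix $h_j'\in B_j$ with $h_j'X\in\Omega_{j+1}$.

Start from any $X_j\in\Omega_j$ and repeat the third step. This produces an admissible signal and states $X_{l+1}=h_l'X_l\in\Omega_{l+1}$. By (8) and (9), $\|EX_l\|\le2^{2-l}\|X_l\|$, and therefore

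$$\|X_{l+1}\|\le5\cdot2^{-l}\|X_l\|. \tag{10}$$

Uniform boundedness gives $\Phi(t)X_j\to0$. However, (8) gives $\|h_l'\cdots h_j'\|\ge1/2$ for all $l$, so $\Phi(t)\not\to0$.

The last assertion follows because mobility persists when $k$ is decreased. ∎

**Remark 2.** The proof uses only the boundedness of the transition matrices. Theorem 2 therefore holds for every finite family of matrices $A_i$ with this property.

**Remark 3.** In part b), timing jitter can replace Assumption 2. Suppose that $p_S(X)\ne0$ for all $S$, and that the first $N$ durations have a joint density for each $N$. For each index sequence, the left side of (7) is analytic in the durations and nonzero at the origin. Deception then has probability zero.

### C. Evaluation of the Threshold

By compactness, each $E\in\mathcal P_S$ equals $QFQ^\top$, where $F$ is a limit of stochastic matrices of words with index set $S$. Let $\mathfrak l_S$ be the Lie algebra generated by the $L_i$, $i\in S$. Stationary distributions are written as row vectors.

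**Lemma 4.** *The matrix $F$ has $1+\operatorname{rank}E$ recurrent classes. Let $w$ be the difference of the stationary distributions of two of them, and put $\nu=\dim(w\mathfrak l_S+\mathbb Rw)$. If $\ker E$ is $(S,k)$-mobile, then $k<\nu$. The converse holds if $\operatorname{rank}E=1$.*

*Proof.* Since $QF=EQ$, the map $y\mapsto yQ$ identifies the rows fixed by $E$ with the zero-sum rows fixed by $F$. This gives the number of classes. Writing $w=yQ$, we have $yE=y$ and $\nu=\dim(y\mathfrak g_S+\mathbb Ry)$. Mobility implies that $yY=0$ and $y\mathfrak g_SY=\mathbb R^{1\times k}$ for some $Y$, and it is equivalent to this when $E$ has rank one. Such a $Y$ exists exactly when $k\le\nu-1$. ∎

With $R$ and $U(v)$ taken in the union $\mathcal D$, define

$$\beta(\mathcal D)=\max\Big(\big\{\min(|R|,n-1)\big\}\cup\big\{|U(v)|-1:\ v\text{ lies on a directed cycle}\big\}\Big).$$

**Theorem 3.** *Under Assumptions 1 and 2, $k^*\le\beta(\mathcal D)$. Equality holds if each $\mathcal D_i$ has exactly one edge.*

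*Proof.* *Upper bound.* Let $E=QFQ^\top\in\mathcal P_S$. By Lemma 4 and Theorem 2, it suffices to find $w$ with $\nu\le\beta(\mathcal D)$. An entry $F_{ij}$ can be positive only if $j\in U(i)$. Hence $R$ contains a recurrent class, with stationary distribution $\pi$. Let $\pi'$ belong to another class, let $v$ be a node of that class, and put $w=\pi-\pi'$.

If $v$ lies on a cycle, note that $w$ and $w\mathfrak l_S$ consist of zero-sum rows supported in the closed set $U(v)$. Thus $\nu\le|U(v)|-1\le\beta(\mathcal D)$.

If $v$ lies on no cycle, its class is $\{v\}$ and $F_{vv}=1$. Moreover $v\notin R$, since otherwise $R=\{v\}$ would contain both classes. An edge of $\mathcal D_S$ entering $v$ would force $F_{vv}\le e^{-c\eta}$, so there is none. Hence $w\mathfrak l_S=\pi\mathfrak l_S$ consists of zero-sum rows supported in $R$, and $\nu\le|R|\le n-1$.

*Lower bound.* Let each topology be a single edge. We may assume $n\ge3$. The following two constructions cover every term of $\beta(\mathcal D)$ that exceeds one.

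*(i) Suppose $2\le|R|<n$.* Choose $v\notin R$, and let $S$ consist of the edges that do not enter $v$. The closed strong components of $\mathcal D_S$ are $R$ and $\{v\}$. The stochastic matrix of a word with index set $S$ has positive diagonal, so its powers converge to a projector $F$ with these two recurrent classes. Here $w=\pi-e_v^\top$, with $\pi$ positive on $R$. The rows $wL_{ij}=\pi_i(e_i-e_j)^\top$, for edges inside $R$, span all zero-sum rows supported in $R$. Thus $k^*\ge\nu\ge|R|$.

*(ii) Let $C$ be a strong component with $|C|\ge2$, where $C\ne R$ or $C=\mathcal V$.* Let $S$ contain all edges. As in Moreau's counterexample [12], we use long activations to keep two values apart although every edge recurs. The matrix $T_{ij}=\mathbb I_n-L_{ij}$ is the limit of $e^{-c\tau L_{ij}}$ as $\tau\to\infty$. View $e_u^\top$ as a token at node $u$. Right multiplication by $T_{ij}$ moves a token at $i$ to $j$ and leaves tokens elsewhere in place.

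Place two tokens at distinct nodes, one in $R$ and one in $C$. Any prescribed $T_{ij}$ can be applied, after at most one preliminary move, while preserving this situation:

* If $C\ne R$, the first token cannot leave $R$. If the second token is at $i$, first move it along an edge of $C$.
* If $C=\mathcal V$, a collision can occur only when the tokens occupy $\{i,j\}$. In that case, first apply an edge entering $\{i,j\}$ from outside. One exists because $n\ge3$.

Perform successive rounds, each applying every edge in this way. Some ordered pair of positions $(r,v)\in R\times C$ occurs at the start of two rounds. Hence a product $F_2$ of the $T_{ij}$ uses every edge and fixes both $e_r^\top$ and $e_v^\top$.

Since $r$ is a root, $\mathcal D$ has a spanning forest with roots $r$ and $v$. Applying its edges in order of decreasing depth gives a product $F_1$ that moves every token to $r$ or $v$ and fixes these two. Then $F=F_1F_2$ is a projector with recurrent classes $\{r\}$ and $\{v\}$, and $QFQ^\top\in\mathcal P_S$.

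For distinct $i,j,l$ we have $[L_{ij},L_{jl}]=L_{ij}-L_{il}$. Hence $L_{vj}\in\mathfrak l_S$ for all $j\in U(v)\setminus\{v\}$. With $w=(e_v-e_r)^\top$ we get $wL_{vj}=(e_v-e_j)^\top$, so $k^*\ge\nu\ge|U(v)|-1$. The set $U(v)$ is the same for all $v\in C$. ∎

For reciprocal topologies, one explicit projector per subset suffices. Let

$$E_S=\lim_{t\to\infty}\exp\Big(-t\sum_{i\in S}\bar L_i\Big),$$

which is the projector onto the kernel of $\sum_{i\in S}\bar L_i$ along its image.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let every $\mathcal D_i$ be reciprocal, and let $k\ge1$. Then $k<k^*$ if and only if $\ker E_S$ is $(S,k)$-mobile for some $S$ with $\mathcal D_S$ disconnected. If every $\mathcal D_i$ is balanced, then $k^*=1$.*

*Proof.* We first bound the positive entries of products, by the argument of [13]. For $\tau\ge\eta$, each $e^{-c\tau L_i}$ is block diagonal, and all entries of its blocks are at least a common $\delta>0$. Follow a column through a product of such factors, starting from a unit vector. Its support never shrinks. When the support does not grow, it is a union of blocks, so the least positive entry does not decrease. The support grows at most $n-1$ times, each time at the cost of a factor no smaller than $\delta$. All positive entries of the product are therefore at least $\delta^{n-1}$.

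It follows that $F_{ij}>0$ for each edge $(i,j)$ of $\mathcal D_S$. The recurrent classes of $F$ are then the components $C$ of $\mathcal D_S$. By Lemma 4, $\mathcal P_S$ is empty if $\mathcal D_S$ is connected. Otherwise it contains the limit of the powers of any element of $\mathcal W_S$, and each $E\in\mathcal P_S$ has image $\operatorname{span}\{Q1_C\}=\operatorname{im}E_S$.

Both $E$ and $E_S$ lie in $\overline{G_S}$. By (6), each of their kernels is a limit of $G_S$-translates of the other. One is therefore mobile exactly when the other is, and Theorem 2 gives the first claim.

In the balanced case the stationary distributions are $1_C^\top/|C|$, and $1_C^\top L_i=0$ for $i\in S$. Thus $E_S\mathfrak g_S=0$, and mobility fails for $k=1$. ∎

**Remark 4.** For single-edge and reciprocal families, requiring the simulated trajectories to decay exponentially does not lower $k^*$. The projectors constructed above are approximated within $2^{-l}$ by words of duration $O(l)$. By (10), the simulated error is at most $2^{-l^2/2+O(l)}$ after time $O(l^2)$.

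We now return to the fleet.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $\mathcal D$ is acyclic or that every $\mathcal D_i$ is reciprocal. Let $k\ge k^*$ and $b^2>4a\Delta$, where $\Delta$ is the largest in-degree in the $\mathcal D_i$. Then, for almost every seed $X$, every admissible signal with $\Phi(t)X\to0$ gives $\xi_{TC}(t)\to0$ in (1), for all initial states and all absolutely integrable $\bar\alpha$ and $\ddot\gamma_d$.*

*Proof.* For almost every $X$, such a signal has $\Phi(t)\to0$. It does not split the network, so the union $\mathcal D_S$ of its recurring topologies has a spanning tree. Put $x=\gamma-\gamma_d1_n$ and $y=x+2\dot x/b$, and let $\mathcal N_i$ be the current in-neighborhood of $i$. Without inputs, (1) becomes

$$\dot x_i=\frac b2(y_i-x_i),\qquad \dot y_i=\Big(\frac b2-\frac{2a}b|\mathcal N_i|\Big)(x_i-y_i)+\frac{2a}b\sum_{j\in\mathcal N_i}(x_j-y_i).$$

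This is a first-order consensus system on $2n$ nodes with positive weights.

In the reciprocal case its finitely many weighted digraphs are reciprocal. It is thus cut-balanced: the total weights crossing any cut in the two directions are within a fixed ratio. By [14, Theorem 1], the states of such a system converge, with equal limits on each component of the graph of edges whose weights have infinite integral. That graph is connected here.

In the acyclic case, the pair $(x_i,y_i)$ of the root converges to a common constant, which we subtract. Proceed in a topological order of $\mathcal D_S$. Once the in-neighbors of $i$ stay in $[-\epsilon,\epsilon]$, the excess of $\max(|x_i|,|y_i|)$ over $\epsilon$ is nonincreasing. It contracts by a fixed factor on each interval of length $\eta$ spent in a mode with $\mathcal N_i\ne\emptyset$. Hence $(x_i,y_i)\to0$.

The transition matrices are stochastic, so integrable inputs are covered by variation of constants and dominated convergence. ∎

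## VI. EXAMPLES

Table I lists values that follow from Theorems 3 and 4. The second and third rows use the same physical links.

| Available topologies | $k^*$ |
|---|---|
| Any jointly connected family with an acyclic union | $1$ |
| Links of a connected graph, each active in both directions at once | $1$ |
| The same links, one directed edge at a time | $n-1$ |
| A directed ring, one edge at a time | $n-1$ |
| A leader feeding a directed ring of $p$ UAVs, followed by an acyclic tail, one edge at a time | $p$ |

*TABLE I: Number of auxiliary trajectories required.*

In the simulation of [1], only one UAV both transmits and receives, so the union is acyclic and $k^*=1$. This is consistent with the convergence reported there.

When $k<k^*$, particular seeds may still be safe. If $\mathcal D$ has a single root $r$, agreement from the state $1_n-e_r$ forces all columns of the stochastic transition matrix except the $r$th to vanish in the limit. This is the counterpart of the full-rank estimate in [5]. Our last example has no safe seed with $k\le n-2$, even under a fixed clock. It uses Tverberg's theorem, which plays a different role in fault-tolerant consensus [16].

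**Proposition 1.** *Let the family consist of all $n(n-1)$ single edges. Let $\tau$ be rational with $\eta<\tau<(\ln2)/c$, and put $r=\lceil n/(k+1)\rceil$. For every seed $X$ there is a signal, with all durations equal to $\tau$, under which $\Phi(t)X\to0$ exponentially while $r$ disjoint sets remain closed. For almost every seed, no admissible signal with $\Phi(t)X\to0$ keeps $r+1$ disjoint sets closed from some time on.*

*Proof.* View the rows $x_i$ of $Q^\top X$ as points of $\mathbb R^k$. By Tverberg's theorem [15], any $(r-1)(k+1)+1$ points of $\mathbb R^k$ can be divided into $r$ groups whose convex hulls share a point $z$. Dropping zero weights, we obtain disjoint sets $C_1,\dots,C_r$ and weights $\lambda_i>0$ with

$$\sum_{i\in C_l}\lambda_i=1,\qquad\sum_{i\in C_l}\lambda_ix_i=z. \tag{11}$$

In each round, visit every pair $\{i,j\}$ inside each $C_l$. Label the pair so that $\lambda_i\le\lambda_j$, activate $(i,j)$ for time $\tau$, and replace $(\lambda_i,\lambda_j)$ by

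$$\big(e^{c\tau}\lambda_i,\ \lambda_j-(e^{c\tau}-1)\lambda_i\big).$$

The weights stay positive because $e^{c\tau}<2$, and (11) is preserved. Each node outside the $C_l$ receives from a node of $C_1$ once per round.

A round activates a tournament on $C_l$, and every tournament has a root. Among $n^2$ rounds some node is a root at least $n$ times, so the transition matrix on $C_l$ has a positive column. Only finitely many such matrices occur, so the diameter of each group decays exponentially. By (11) every group converges to $z$, and the remaining nodes follow.

Conversely, suppose that $r+1$ disjoint sets are closed after a switching instant $T$ and that $\Phi(t)X\to0$. Their convex hulls shrink with time, so they share a point at time $T$. Such a configuration is determined by that point, at most $n-r-1$ weights, and $n-r-1$ of the nodes. These are at most

$$k+(k+1)(n-r-1)\le kn-1$$

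parameters, so the configurations form a null set. There are only countably many transition matrices up to $T$, and each is invertible. ∎

With one auxiliary trajectory, a fleet of 100 UAVs can thus contain 50 groups that never receive from outside, while the simulation converges exponentially.

## VII. CONCLUSION

Agreement of one simulated trajectory does not in general certify a communication schedule. For signals with a dwell time and rational switching instants, we characterized the number of generic trajectories that does, and evaluated it for single-edge, acyclic, and reciprocal families.

The certificate is asymptotic and does not restore the uniform estimate (4), for which a connectivity condition such as that of [3] can be imposed. Its transfer to the second-order fleet is proved only under the hypotheses of Corollary 1. For general families the criterion is exact, but we give no algorithm for listing the limit projectors, and $\beta(\mathcal D)$ serves as a computable upper bound.
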